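# The K-SAT problem at large but finite clause density: continuous replica symmetry breaking in a range of positive temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the UNSAT phase of random $K$-SAT at a fixed number $\alpha$ of clauses per variable. Crisanti, Leuzzi and Parisi found numerically that for $K=3$ and $\alpha\to\infty$ the replica symmetry is broken continuously, and they expected the same at finite $\alpha$. We prove this for every $K\ge2$, every sufficiently large fixed $\alpha$, and every inverse temperature between $C_K\alpha^{-1/2}$ and $c_K\alpha^{-4/9}$. In this range no Mézard–Parisi solution with finitely many steps gives the free energy, and every limiting optimal order parameter $q(x)$ is continuous and non-constant on an interval. At zero temperature we prove a weaker form of symmetry breaking, valid for $K\ge3$ in the whole UNSAT phase: the size of the backbone is not self-averaging.

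## 1. Introduction

A Boolean formula with too many clauses cannot be satisfied, and one then looks for the assignments that violate the fewest. For a random $K$-SAT formula, the number of violated clauses is the energy of a diluted spin glass [1]. Its ground-state energy becomes extensive when the clause density $\alpha$ exceeds a threshold $\alpha_c$. The organization of the low-energy assignments in this UNSAT phase is described by the number of steps of replica symmetry breaking (RSB) needed to solve the model.

Leuzzi and Parisi [2] observed that the model becomes a Gaussian spin glass when $\alpha\to\infty$ with $\beta\sqrt\alpha$ fixed. Panchenko later proved the resulting expansion of the ground-state energy [3]. Crisanti, Leuzzi and Parisi [4] integrated the Parisi equations of this limit for $K=3$ and found a continuous order parameter, that is, an $\infty$-RSB solution. Their purpose was to learn about finite $\alpha$, where they expected the same structure.

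The variational theory at finite $\alpha$ is now available. The trial solutions of Mézard and Parisi [5] bound the free energy [6], and the infimum over all depths is exact [7, 8]. One step suffices to locate $\alpha_c$ [9, 10]. Montanari, Parisi and Ricci-Tersenghi [11] predicted that the ground states keep a one-step structure just above $\alpha_c$ and need infinitely many steps at higher density. The closest rigorous results exclude the first levels. For large $K$, replica symmetry fails at low temperature near the threshold [12], and the one-step solution fails at high density in regular NAE-SAT [13].

More is known for Gaussian models. They need infinitely many steps at zero temperature [14]. Continuous breaking has been proved for the Sherrington–Kirkpatrick (SK) model by Zhou near the critical temperature [15], by Lopatto at all lower positive temperatures [16], and at zero temperature in [17]. Such results do not transfer to finite $\alpha$ by approximation, because a continuous order parameter can be a limit of step functions.

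In this paper we prove continuous breaking for $K$-SAT itself, at finite density and in a range of positive temperatures (Theorem 1). The difficulty is to exclude a jump of $q(x)$ whose size $g$ is smaller than any power of $1/\alpha$. We displace the jump slightly and mix the old and new trials. Optimality forces the free energy along the mixture to have a minimum with zero slope at both ends. We then show that its $k$-th derivative, for $k\le4$, differs from the Gaussian one by a small multiple of $g^k$, however small $g$ is. A quantitative form of Lopatto's crossing inequality rules out such a profile.

At zero temperature we consider the backbone [18], the set of variables that take the same value in all ground states. For $K\ge3$ its size has macroscopic fluctuations at every $\alpha>\alpha_c$ (Theorem 2).

The paper is organized as follows. Section 2 defines the model and states the results. Section 3 develops a calculus for trials of arbitrary depth. Section 4 treats the Gaussian equations. The two theorems are proved in Sections 5 and 6.

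## 2. The K-SAT model at finite density

Take $N$ spins and a Poisson number of independent clauses, with mean $\alpha N$. Each clause consists of $K$ independent uniform literals. Let $\mathcal H(\sigma)$ count the violated clauses, and put
$$
f=\lim_{N\to\infty}\frac1N\mathbb E\log\sum_\sigma e^{-\beta\mathcal H(\sigma)},\qquad
e_0=\lim_{N\to\infty}\frac1N\mathbb E\min\mathcal H .
$$
Both limits exist. For $K\ge3$, $e_0>0$ exactly when $\alpha>\alpha_c$ [8]. We write
$$
b=1-e^{-\beta},\qquad \kappa=K\alpha/2,\qquad \lambda=2^{-K}b\sqrt\alpha .
$$
Up to normalization, $\lambda$ is the reduced inverse temperature of [4].

A *trial* $\mathcal T$ with $r\ge0$ steps consists of numbers $0=\zeta_0<\zeta_1<\dots<\zeta_{r+1}=1$ and a measurable function $h:[0,1]^{r+1}\to[-1,1]$. An *input* is a random variable
$$
p=\tfrac12\bigl(1+\epsilon\, h(Z_0,\dots,Z_r)\bigr),
$$
with independent uniform coordinates $Z_l$ and a fair sign $\epsilon$. For a function $X$ of independent inputs, define
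$$
X_r=X,\qquad X_{l-1}=\zeta_l^{-1}\log\mathbb E_l\,e^{\zeta_lX_l},\qquad [X]=\mathbb EX_0, \tag{1}
$$
where $\mathbb E_l$ integrates the coordinate $Z_l$ of every input. The Mézard–Parisi functional is
$$
\mathcal P(\mathcal T)=\Bigl[\log\sum_{\varsigma=\pm}\prod_{a\le n_\varsigma}(1-b\,c_{a,\varsigma})\Bigr]-(K-1)\alpha\bigl[\log(1-b\,p_1\cdots p_K)\bigr]. \tag{2}
$$
Here each $c_{a,\varsigma}$ is a product of $K-1$ fresh inputs. The counts $n_\pm$ are independent Poisson variables of mean $\kappa$, averaged in the last expectation of (1).

Let $M_r$ be the infimum of $\mathcal P$ over trials with $r$ steps. The Mézard–Parisi formula ([7]; see [8, Theorem 2.1]) states that
$$
f=\inf_rM_r. \tag{3}
$$
In the notation of [8], our quenched coordinate $Z_0$ is obtained by sending the first parameter to zero. We call $\mathcal P(\mathcal T)-f\ge0$ the *excess* of $\mathcal T$.

The *order parameter* of a trial is the nondecreasing step function
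$$
q(x)=\mathbb E\bigl(\mathbb E[h\mid Z_0,\dots,Z_l]\bigr)^2,\qquad \zeta_l\le x<\zeta_{l+1}.
$$
An *optimal order parameter* is a right-continuous nondecreasing $L^1$ limit of the order parameters of trials whose excess tends to zero. By Helly's theorem, every such sequence of trials has a subsequence along which a limit exists.

**Theorem 1.** *For every $K\ge2$ there are positive constants $L$, $\lambda_0\ge2L$ and $\varepsilon_0$ with the following property. Suppose that*
$$
\lambda\ge\lambda_0,\qquad b\lambda^8\le\varepsilon_0 . \tag{4}
$$
*Then every optimal order parameter is continuous and non-constant on $(L/\lambda,1)$. Moreover, $M_r>f$ for every finite $r$.*

Condition (4) holds when $C_K\alpha^{-1/2}\le\beta\le c_K\alpha^{-4/9}$, for suitable positive constants. This interval is nonempty for every large $\alpha$. It contains any fixed, sufficiently low, positive reduced temperature once $\alpha$ is large enough.

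**Theorem 2.** *Let $K\ge3$ and $\alpha>\alpha_c$. Let $B_N$ be the fraction of variables that take the same value in all minimizers of $\mathcal H$. Then $\liminf_N\operatorname{Var}B_N>0$.*

In Sections 3–5 we assume (4), with $\lambda_0$ large and $\varepsilon_0$ small. Positive constants $C,c$ depend only on $K$. Constants $C_*$ may also depend on $\alpha$, $\beta$ and the point $m$ introduced below. **No constant depends on a trial or on its depth.**

## 3. The cavity approach in a generalized form

### 3.1. Multi-overlaps

Let $(v_\gamma)$ be the Ruelle probability cascade with parameters $\zeta_1,\dots,\zeta_r$. Attach independent coordinates to the nodes of its tree, so that an input becomes a function $p(\gamma)$ of the leaf. We use three standard facts [19, Chapters 2 and 4].

* One has $[X]=\mathbb E\log\sum_\gamma v_\gamma e^{X(\gamma)}$.
* Two leaves sampled from $v$ have their last common ancestor at depth $l$ with probability $\zeta_{l+1}-\zeta_l$.
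* After normalization and relabelling of the tree, the weights $v_\gamma e^{X(\gamma)}$ form a cascade with the same parameters. The relabelled coordinates are independent of this cascade. They are drawn down the tree with conditional densities $e^{\zeta_l(X_l-X_{l-1})}$.

The *genealogy* of sampled leaves is the array of depths of their pairwise last common ancestors. By the third fact, reweighting does not change its law. Expectations and norms of functions of the genealogy always refer to this law.

The multi-overlaps
$$
Q_j(\gamma^1,\dots,\gamma^j)=\mathbb E\prod_{i\le j}p(\gamma^i)
$$
are such functions. We have $Q_1=1/2$ and $Q_2=(1+q)/4$. Jensen's inequality, applied from the leaves to the root, gives $2^{-j}\le Q_j\le1$.

Inserting a level on which $h$ does not depend changes neither $\mathcal P$ nor $q$. Two trials $\mathcal T^0,\mathcal T^1$ can therefore be placed on one cascade. Let $\mathcal T^t$ be their mixture: each input follows $\mathcal T^1$ with probability $t$, according to a quenched coin. Its multi-overlaps are
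$$
Q^t_j=Q^0_j+t\delta_j,\qquad \delta_j=Q^1_j-Q^0_j .
$$
The moments of a product of $K-1$ inputs are $\Lambda_j=(Q^t_j)^{K-1}$.

We also interpolate between Poisson and Gaussian disorder, in the manner of [20, 3]. For $\tau\in[0,1]$, let $n_\pm$ have mean $\tau\kappa$. Let $\Xi_\pm(\gamma)$ be independent centred Gaussian fields with covariance $(1-\tau)\kappa b^2\Lambda_2$. Put
$$
w(\gamma,\varsigma)=e^{\Xi_\varsigma(\gamma)-\frac12\operatorname{Var}\Xi_\varsigma}\prod_{a\le n_\varsigma}\bigl(1-b\,c_{a,\varsigma}(\gamma)\bigr).
$$
The bracket $\langle\cdot\rangle$ averages replicas $(\gamma^i,\sigma^i)$ drawn with weights proportional to $v_\gamma w(\gamma,\sigma)$. With $\tau_2=1$ and $\tau_j=\tau$ for $j\ne2$, define
$$
\mathcal P(t,\tau)=\mathbb E\log\sum_{\gamma,\varsigma}v_\gamma w(\gamma,\varsigma)+(K-1)\alpha\sum_{j\ge1}\tau_j\frac{b^j}{j}\,\mathbb E(Q^t_j)^K . \tag{5}
$$
Expanding the last logarithm in (2) shows that $\mathcal P(t,1)=\mathcal P(\mathcal T^t)$.

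Let $I(B)$ be the indicator that the spins $\sigma^i$, $i\in B$, are all equal, and write $I_j=I(\{1,\dots,j\})$. At $\tau=1$, let $\widehat Q^t_j$ be the conditional mean of $I_j/2$ under $\mathbb E\langle\cdot\rangle$, given the genealogy. By the third fact above, these are the multi-overlaps of a trial $\widehat{\mathcal T}^t$ on the same cascade. Its function $h$ is the mean of $\sigma$ at a leaf, with coordinates drawn from the tilted densities. This is the cavity update of $\mathcal T^t$.

### 3.2. Derivatives

**Lemma 3.** *Fix $1\le k\le4$, and put*
$$
W(i)=\alpha\sum_{j\ge2}(200b)^j\|\delta_j\|_k^i,\qquad W^{>}(i)=\alpha\sum_{j\ge3}(200b)^j\|\delta_j\|_k^i,
$$
*with zeroth powers equal to one. Then*
$$
|\partial_t^k\mathcal P|\le C\sum W(i_1)\cdots W(i_d),\qquad
|\partial_t^k\partial_\tau\mathcal P|\le C\sum W^{>}(i_0)W(i_1)\cdots W(i_d). \tag{6}
$$
*Each sum runs over the lists of indices with total $k$, where $i_0\ge0$ and the other indices are positive. Moreover,*
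$$
|\partial_\tau\mathcal P+\alpha b2^{-K}|\le Cb\lambda^2, \tag{7}
$$
$$
\|\widehat Q^1_n-\widehat Q^0_n\|_4\le C3^n\alpha\sum_{j\ge2}(2b)^j\|\delta_j\|_4, \tag{8}
$$
$$
\partial_t\mathcal P(t,1)=-K(K-1)\alpha\sum_{j\ge2}\frac{b^j}j\,\mathbb E\bigl[(\widehat Q^t_j-Q^t_j)(Q^t_j)^{K-2}\delta_j\bigr]. \tag{9}
$$

*Proof.* Let $F$ be a function of the spins and the genealogy of $n$ replicas. Adding one factor $1-bc(\gamma)\mathbf 1_{\sigma=\varsigma}$ to the weight changes $\langle F\rangle$ into
$$
\frac{\bigl\langle F\prod_{i\le n}(1-bc(\gamma^i)\mathbf 1_{\sigma^i=\varsigma})\bigr\rangle}{(1-b\langle c\,\mathbf 1_{\sigma=\varsigma}\rangle)^n}
=\sum_B A_B\,b^{|B|}\Bigl\langle F\prod_{i\in B}c(\gamma^i)\mathbf 1_{\sigma^i=\varsigma}\Bigr\rangle .
$$
Here $B=B'\cup\{n+1,\dots,n+l\}$ with $B'\subset\{1,\dots,n\}$ and $l\ge0$, and $A_B=(-1)^{|B'|}\binom{n+l-1}{l}$. Evaluating $((1+z)/(1-z))^n$ at $z=1/2$ gives
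$$
\sum_{|B|=j}|A_B|\le3^n2^j. \tag{10}
$$
For a function $U$ of the genealogy of $j$ replicas, set
$$
\mathcal D_j[U]F=\kappa b^j\sum_{|B|=j}A_B\,F\,I(B)\,U(B).
$$

The derivative of a Poisson expectation is the expected effect of one extra point, integrated against the derivative of the intensity. This produces the operators $\mathcal D_j$. The term $j=1$ vanishes, since $\Lambda_1$ is constant and $\sum_{|B|=1}A_B=0$. Gaussian integration by parts produces exactly $\mathcal D_2$. Hence
$$
\partial_t\mathbb E\langle F\rangle=\sum_{j\ge2}\tau_j\,\mathbb E\langle\mathcal D_j[\partial_t\Lambda_j]F\rangle,\qquad
\partial_\tau\mathbb E\langle F\rangle=\sum_{j\ge3}\mathbb E\langle\mathcal D_j[\Lambda_j]F\rangle. \tag{11}
$$
The same calculation for the logarithm gives
$$
\begin{aligned}
\partial_t\mathcal P&=-\sum_{j\ge2}\tau_j\frac{b^j}j\Bigl(\kappa\,\mathbb E\langle I_j\,\partial_t\Lambda_j\rangle-(K-1)\alpha\,\partial_t\mathbb E(Q_j^t)^K\Bigr),\\
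\partial_\tau\mathcal P&=-\alpha b2^{-K}-\sum_{j\ge3}\frac{b^j}j\Bigl(\kappa\,\mathbb E\langle I_j\Lambda_j\rangle-(K-1)\alpha\,\mathbb E(Q^t_j)^K\Bigr).
\end{aligned}\tag{12}
$$
This proves (7) and (9). For (8), take $F=\psi I_n/2$ in (11), where $\psi$ is a function of the genealogy with $\|\psi\|_{4/3}\le1$. Then apply (10) and Hölder's inequality.

For (6), differentiate (12) repeatedly in $t$. Each derivative either acts on an existing polynomial in $Q^t$ or creates a new factor through (11). A factor of order $j$ that carries $i$ derivatives is bounded by $C\alpha b^j|\delta_j(B)|^i$.

There are at most five factors. The number of replicas present when a factor is created is at most the sum of the earlier orders. By (10), the absolute coefficients for given orders $j_a$ therefore sum to at most $\prod_a(2\cdot3^4)^{j_a}$. Hölder's inequality with exponents $k/i_a$ now gives (6). All the series converge uniformly for small $b$, which justifies termwise differentiation. ∎

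### 3.3. Nearly optimal trials

A nearly optimal trial is nearly fixed by the cavity update. We measure this with the quadratic form behind the bounds of [6]:
$$
\Sigma(\mathcal T)=\sum_{j\ge2}\frac{b^j}j\,\mathbb E\bigl[Q_j^{K-2}(\widehat Q_j-Q_j)^2\bigr]\le1 .
$$
Since $Q_j\ge2^{-j}$,
$$
\mathbb E(\widehat Q_j-Q_j)^2\le\min\{1,(2^{K+1}/b)^j\,\Sigma\}. \tag{13}
$$

**Lemma 4.** *Every trial satisfies $\Sigma(\mathcal T)\le C_*(\mathcal P(\mathcal T)-f)^{2/3}$.*

*Proof.* Mix $\mathcal T^0=\mathcal T$ with $\mathcal T^1=\widehat{\mathcal T}$. By (9), the initial slope is $-K(K-1)\alpha\Sigma$. By (6), Cauchy–Schwarz, (13) and $\min(1,u)\le\sqrt u$,
$$
|\partial_t^2\mathcal P|\le C_*\sum_j(200b)^j\,\mathbb E\delta_j^2\le C_*\sqrt\Sigma ,
$$
because $b$ is small. Taking $t$ to be a small multiple of $\sqrt\Sigma$ lowers $\mathcal P$ by at least $\Sigma^{3/2}/C_*$. This cannot be more than the excess. ∎

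The next lemma allows us to move many levels at once.

**Lemma 5.** *Fix $m>0$, and let $|\psi|\le1$ vanish on $[0,m/2]$. Replace each $\zeta_l$ by $\zeta_l+\varepsilon\psi(\zeta_l)$, keeping $h$ fixed. As long as $|\varepsilon|\le m/4$ and the parameters remain admissible, $|d^2\mathcal P/d\varepsilon^2|\le C_*$.*

*Proof.* Fix the quenched data in (1). First vary the numbers $1/\zeta_l$ linearly, with velocities $\theta_l$, and denote derivatives by dots. Write $\nabla_l=X_l-X_{l-1}$, and let $\widetilde{\mathbb E}$ use the conditional densities $e^{\zeta_l\nabla_l}$.

Differentiating $\mathbb E_le^{\zeta_l\nabla_l}=1$ once shows that the variables $\mu_l=\dot\nabla_l-\theta_l\zeta_l\nabla_l$ are martingale differences under $\widetilde{\mathbb E}$. Differentiating twice gives $\widetilde{\mathbb E}\ddot\nabla_l=-\zeta_l\widetilde{\mathbb E}\mu_l^2$. With $S=\sum_l\theta_l\zeta_l\nabla_l$, summation over $l$ yields
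$$
\dot X_0=-\widetilde{\mathbb E}S,\qquad 0\le\ddot X_0=\sum_l\zeta_l\widetilde{\mathbb E}\mu_l^2\le\widetilde{\mathbb E}S^2 .
$$
Under $\widetilde{\mathbb E}$, the process $X_l$ is a submartingale bounded by $\|X\|_\infty$. In its Doob decomposition, the increasing part has second moment at most $8\|X\|_\infty^2$. The martingale part thus has $L^2$ norm at most $5\|X\|_\infty$. It follows that $\|S\|_2\le8\|\theta\|_\infty\|X\|_\infty$.

In (2), $\|X\|_\infty\le\log2+\beta(1+n_++n_-)$, which is square integrable. Along the path in the statement, the first two derivatives of $1/\zeta_l$ are bounded in terms of $m$. The chain rule completes the proof. ∎

## 4. The infinite replica symmetry breaking equations

### 4.1. The Parisi functional

Put $\xi(u)=\lambda^2(1+u)^K$. For a nondecreasing $q:[0,1]\to[0,1]$, let $m(s)$ be the Lebesgue measure of $\{x:\xi'(q(x))\le s\}$. On $0\le s\le\xi'(1)$, solve
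$$
\phi_s+\tfrac12(\phi_{yy}+m(s)\phi_y^2)=0,\qquad\phi(\xi'(1),y)=\log\cosh y .
$$
At $\tau=0$, the fields $(\Xi_+\pm\Xi_-)/2$ are independent, each with covariance $\xi'(q)$. The recursion (1) then gives $\mathcal P(t,0)=\mathcal P_G(q^t)$, where $q^t$ is the order parameter of $\mathcal T^t$ and
$$
\mathcal P_G(q)=\log2+\phi(0,0)-\tfrac12\xi'(1)+\tfrac12\int_0^1\bigl(q\,\xi'(q)-\xi(q)\bigr)dx .
$$

Every nondecreasing step function is the order parameter of a trial. Indeed, let $h$ be a fair sign revealed at a suitably distributed random level, with $h=0$ if it is never revealed. Also, $\mathcal P_G$ is continuous in $L^1$. Hence (7) shows that every optimal order parameter satisfies
$$
\mathcal P_G(q)\le\inf\mathcal P_G+Cb\lambda^2. \tag{14}
$$

Let $Y$ be the diffusion started at $0$ with unit diffusion coefficient and drift $m\phi_y$. Put $\chi=\phi_{yy}$ and $\Gamma(s)=\mathbb E\phi_y(s,Y_s)^2$. We use the following known facts [16, Sections 2 and 3]:
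$$
|\phi_y|\le1,\quad 0<\chi\le1,\quad|\chi_y|\le2\chi,\quad
\Gamma'=\mathbb E\chi^2,\quad\Gamma''=\mathbb E[\chi_y^2-2m\chi^3]\ \text{ a.e.} \tag{15}
$$
The third bound extends to times with $m=0$ because the heat flow preserves it. The function $\Gamma'$ is Lipschitz, and $\Gamma$ is $C^3$ wherever $m$ is locally constant.

Define $G$, up to a constant, and the replicon function $R$ by
$$
G'(u)=\tfrac12\xi''(u)\bigl(u-\Gamma(\xi'(u))\bigr),\qquad R(u)=\xi''(u)\,\Gamma'(\xi'(u)).
$$

**Lemma 6.** *If $G$ is computed from $q$, then for every other order parameter $\tilde q$,*
$$
\Bigl|\mathcal P_G(\tilde q)-\mathcal P_G(q)-\int_0^1\bigl(G(\tilde q)-G(q)\bigr)dx\Bigr|\le C\lambda^4\|\tilde q-q\|_1^2 .
$$

*Proof.* By approximation, we may assume that both are step functions. Move $m$ linearly in the direction $\theta=\tilde m-m$, and let $\mathcal L=\partial_s+\frac12\partial_{yy}+m\phi_y\partial_y$. Then
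$$
\mathcal L\dot\phi=-\tfrac12\theta\phi_y^2,\qquad
(\mathcal L+m\chi)\dot\phi_y=-\theta\phi_y\chi,\qquad
\mathcal L\ddot\phi=-m\dot\phi_y^2-2\theta\phi_y\dot\phi_y .
$$
The first equation gives the stated first variation. Since $(\mathcal L+m\chi)\chi=0$, comparison in the second gives $|\dot\phi_y|\le\chi\|\theta\|_1$. The third, together with $\int\Gamma'\le1$, gives $|\ddot\phi(0,0)|\le3\|\theta\|_1^2$. Finally, $\|\theta\|_1\le C\lambda^2\|\tilde q-q\|_1$. ∎

### 4.2. A quantitative crossing inequality

A jump of $q$ at $x=m>0$ corresponds to an interval on which $m(s)=m$. On this interval, write the density of $Y_s$ as $e^{m\phi-V}$. Let $\rho$ be the probability density on $y\ge0$ proportional to $\chi^2e^{m\phi-V}$. Set
$$
z=-\frac{\chi_y}{2\chi},\qquad D=z_y-m\chi,\qquad a=V_y+z-m\phi_y,\qquad\Pi=z^2+m\chi,
$$
$$
\Phi=2z^2-m\chi,\qquad H=\Pi-2D,\qquad J=a^2+\Pi-V_{yy},\qquad\Psi=z(a+z)-D .
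$$
By (15), $F:=\mathbb E_\rho\Phi=\frac12(\log\Gamma')'$.

We quote two results of Lopatto [16, Propositions 3.1 and 4.1, and (1.15)], whose $Q,N,K$ are our $D,a,J$. They hold for an arbitrary order parameter, and in the variable $s$ our equation is that of the SK model. First, for $y\ge0$,
$$
z\ge0,\qquad D\ge0,\qquad H_y\ge0,\qquad V_{yy}>0,\qquad V_{yyy}\le0. \tag{16}
$$
Second,
$$
F'=F\,\mathbb E_\rho D+\mathcal C,\qquad\mathcal C=\tfrac12\operatorname{Cov}_\rho(\Phi,J)+\operatorname{Cov}_\rho(H,\Psi). \tag{17}
$$
Lopatto deduces that $F'>0$ whenever $F=0$. We need a uniform margin, both because $\xi$ is not quadratic and to absorb the corrections from dilution.

**Lemma 7.** *There is a universal $c_0>0$ such that, wherever $m$ is locally constant and positive,*
$$
|(\log\Gamma')'|\le c_0\,m\sqrt{\Gamma'}\quad\Longrightarrow\quad(\log\Gamma')''\ge c_0\,m^2\,\Gamma' .
$$

*Proof.* All constants in this proof are universal, and $\|\cdot\|$ is the norm of $L^2(\rho)$. Put $A=\mathbb E_\rho z^2$, $d=\mathbb E_\rho D$, $\ell=1/\rho(0)$ and $\omega=a+3z=-\rho_y/\rho$.

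By (16), $\chi$ is nonincreasing, and $z$ and $a$ are nonnegative and nondecreasing. Also
$$
\Pi_y=2zD,\qquad\Phi_y\ge4zD,\qquad J_y\ge2(a+z)D\ge\tfrac23\omega D. \tag{18}
$$
Integration by parts gives $\mathbb E_\rho\omega=1/\ell$ and $\mathbb E_\rho z_y=\mathbb E_\rho z\omega$. The latter identity reads $d=\mathbb E_\rho za+A+F$.

Assume for the moment that $|F|\le A/2$. Then
$$
d\ge\tfrac16\mathbb E_\rho z\omega\ge A/2. \tag{19}
$$
We claim that $\mathcal C\ge c_1Ad$ for some $c_1\in(0,1]$.

The functions $\Pi$, $H$, $J-\Pi$, $\Phi-2\Pi=-3m\chi$ and $\Psi-H/2=za+(z^2-m\chi)/2$ are nondecreasing. Their pairwise covariances are therefore nonnegative, and
$$
\mathcal C\ge\operatorname{Var}_\rho\Pi+\tfrac12\operatorname{Var}_\rho H\ge\tfrac13\operatorname{Var}_\rho(\Pi-H)=\tfrac43\operatorname{Var}_\rho D .
$$
If $\operatorname{Var}_\rho D\ge d^2/32$, the claim follows from (19).

Otherwise $\|D\|\le2d$, and $D\ge d/2$ outside a set of probability at most $1/8$. Let $y_1$ and $y_2$ be the lower quartile and the median of $\rho$. Since $\rho\le1/\ell$,
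$$
y_1\ge\frac\ell4,\qquad\int_0^{y_1}D\,dy\ge\frac{d\ell}{16},\qquad\int_{y_1}^{y_2}D\,dy\ge\frac{d\ell}{16}. \tag{20}
$$
The density $\rho$ is log-concave, so $\int_y^\infty\rho\le\ell\rho(y)$. Integration by parts then gives Hardy's inequality $\|U\|\le2\ell\|U_y\|$ when $U(0)=0$.

For $U=\int_0^yD$, this gives $\|U\|\le64\,U(y_1)$. For a concave nondecreasing function $U^\circ$ vanishing at zero, it gives
$$
\|U^\circ\|\le U^\circ(y_1)\,(1+\|y\|/y_1)\le9\,U^\circ(y_1).
$$
Now $z=U+m\phi_y$ and $\omega=4U+V_y+3m\phi_y$, and both $\phi_y$ and $V_y$ are concave. Consequently
$$
z(y_1)\ge\frac{\sqrt A}{64},\qquad\omega(y_1)\ge\frac1{64\,\ell}.
$$
By (19), this implies $d\ell\ge c\sqrt A$. From (18) and (20) we obtain
$$
\Phi(y_2)-\Phi(y_1)\ge cA,\qquad J(y_2)-J(y_1)\ge cd .
$$
The covariance of $\Phi$ and $J$ is at least one eighth of the product of these increments. This proves the claim.

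Finally, $2A-F=m\,\mathbb E\chi^3/\mathbb E\chi^2\ge m\sqrt{\Gamma'}$. With $c_0=c_1/32$, the hypothesis of the lemma gives $A\ge m\sqrt{\Gamma'}/4$ and $|F|\le c_1A/2$. So the claim applies, and (17) and (19) give
$$
2F'\ge c_1Ad\ge c_1A^2/2\ge c_0m^2\Gamma'.\qquad∎
$$

**Corollary 8.** *There is $L=L(K)$ with the following property. Suppose that $q$ jumps at $x=m\ge L/\lambda$. At any point $u$ strictly inside the jump, $R\ge1/2$ and $|R'|\le1/2$ imply $R''\ge1$.*

*Proof.* We have $\xi''\ge2\lambda^2$, and the first two derivatives of $\log\xi''$ are bounded by $K$. At $s=\xi'(u)$ the hypotheses give
$$
|(\log\Gamma')'|\le(K+1)/\xi'',\qquad m\sqrt{\Gamma'}\ge L/\xi'' .
$$
For large $L$, Lemma 7 applies and gives $(\log R)''\ge c_0L^2-K(K+1)-K\ge2$. Hence $R''\ge R\,(\log R)''\ge1$. ∎

### 4.3. Instability of a long final plateau

The next lemma is a quantitative de Almeida–Thouless instability, related to the argument of [14].

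**Lemma 9.** *If $\lambda$ is large enough and $q$ is constant on $(L/\lambda,1)$, then $\mathcal P_G(q)\ge\inf\mathcal P_G+c\lambda^{-2}$.*

*Proof.* Let $q_*$ be the constant value and $s_*=\xi'(q_*)$, so that $s_*$ is of order $\lambda^2$. Before time $s_*$ the drift of $Y$ is bounded by $L/\lambda$. Brownian scaling and the Gaussian lower bound for diffusions with bounded drift [21] give $\mathbb P(|Y_{s_*}|\le1)\ge c/\lambda$. Since $\phi_y(s_*,y)=\tanh y$, both $\Gamma'(s_*)$ and $1-\Gamma(s_*)$ are at least $c/\lambda$.

By (15), $|\Gamma''|\le4\Gamma'$. It follows that $\Gamma(s_*)\ge c/\lambda$. It also follows that $R(u)-1\ge c\lambda$ for $u\in[0,1]$ with $|u-q_*|\le\lambda^{-2}$.

Put $u_*=q_*+\lambda^{-2}$ if $\Gamma(s_*)\ge q_*$, and $u_*=q_*-\lambda^{-2}$ otherwise. The bounds on $\Gamma(s_*)$ show that $u_*\in[0,1]$. Integrating $G'$ gives $G(u_*)-G(q_*)\le-c/\lambda$.

Replace $q_*$ by $u_*$ on an interval of length $\varepsilon\le1/2$ and rearrange the function monotonically. By Lemma 6, $\mathcal P_G$ changes by at most $-c\varepsilon/\lambda+C\varepsilon^2$. Take $\varepsilon$ to be a small multiple of $1/\lambda$. ∎

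## 5. The ∞-RSB solution of the highly constrained K-SAT problem

We now prove Theorem 1. Let $q$ be an optimal order parameter. By (14), Lemma 9 and (4), it is not constant on $(L/\lambda,1)$.

Suppose that $q$ jumps from $q_-$ to $q_+$ at some $m\in(L/\lambda,1)$, and put $g=q_+-q_->0$. The parameters $\alpha$ and $\beta$ stay fixed throughout. The only limit is $\eta\downarrow0$, along subsequences when necessary.

### 5.1. Displacing the jump

Choose a trial $\mathcal T^0$ with excess at most $\eta^2$ and with $\|q^0-q\|_1\le\eta^2$. Put
$$
\psi(x)=\bigl(1-|x-m|/(2\eta)\bigr)_+ .
$$
Both maps $x\mapsto x\pm\eta\psi(x)$ are strictly increasing, so applying either to the parameters $\zeta_l$ gives a trial. By Lemma 5, the excesses of these two trials sum to at most $C_*\eta^2$. Both are nonnegative, so each is at most $C_*\eta^2$.

Let $\mathcal T^1$ be the trial with the minus sign. Lemma 4 gives
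$$
\Sigma(\mathcal T^0)+\Sigma(\mathcal T^1)\le C_*\eta^{4/3}. \tag{21}
$$
Since $q^1(x-\eta\psi(x))=q^0(x)$, the order parameter of the mixture satisfies
$$
\|q^t-q-tg\,\mathbf 1_{(m-\eta,m)}\|_1=o(\eta). \tag{22}
$$

Place both trials on one cascade whose parameters include $m\pm2\eta$. Two leaves share the same coordinates under both trials unless they separate at a level within this window. That event has probability $4\eta$. Hence
$$
\mathbb P(\delta_j\ne0)\le2j^2\eta. \tag{23}
$$

Put $\Delta_\eta(t)=\eta^{-1}(\mathcal P(t,1)-f)\ge0$. It tends to zero at $t=0$ and at $t=1$. By (9), Cauchy–Schwarz, (21) and (23), its slopes at these points are at most $C_*\eta^{-1}\eta^{2/3}\eta^{1/2}$ in absolute value, so they tend to zero too. By (6) and (23), its first four derivatives are bounded uniformly in $\eta$.

A subsequence therefore converges in $C^3$. Written in the variable $u=q_-+tg$, the limit $\Delta$ satisfies
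$$
\Delta\ge0\ \text{ on }[q_-,q_+],\qquad\Delta(q_\pm)=\Delta'(q_\pm)=0. \tag{24}
$$

### 5.2. Control of the higher multi-overlaps

We next show that every multi-overlap jumps by at most a multiple of $g$. By (23), $\eta^{-1/4}\|\delta_j\|_4\le2j$. We may assume that these numbers converge to limits $a_j$. By (22), $a_2=g/4$.

For each fixed $j$, (13) and (21) give $\|\widehat Q_j^t-Q_j^t\|_4=o(\eta^{1/4})$ at $t=0,1$. Passing to the limit in (8), we obtain
$$
a_n\le C3^nS,\qquad S:=\alpha\sum_{j\ge2}(2b)^ja_j<\infty .
$$
Insert this bound in the terms $j\ge3$ of $S$. The result is $S\le C\lambda^2g+Cb\lambda^2S$. Since $b\lambda^2$ is small, the last term can be absorbed, and
$$
a_j\le C3^j\lambda^2g. \tag{25}
$$

For $1\le k\le4$, Hölder's inequality and (23) give $\limsup\eta^{-1/k}\|\delta_j\|_k\le2j^2a_j$. The bound (23) also justifies dominated convergence in the sums of Lemma 3. Using $a_2=g/4$ for $j=2$ and (25) for $j\ge3$, we find
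$$
\begin{aligned}
\limsup\eta^{-i/k}W(i)&\le C(\lambda^2g)^i &&(1\le i\le k),\\
\limsup\eta^{-i/k}W^{>}(i)&\le Cb\lambda^2(\lambda^2g)^i&&(0\le i\le k).
\end{aligned}
$$
Integrating the second bound of (6) over $\tau$ yields
$$
\limsup_{\eta\downarrow0}\ \sup_t\ \eta^{-1}\bigl|\partial_t^k\bigl(\mathcal P(t,1)-\mathcal P(t,0)\bigr)\bigr|\le Cb\lambda^{2+2k}g^k,\qquad1\le k\le4. \tag{26}
$$

### 5.3. Exclusion of the jump

Let $G$, $\Gamma$ and $R$ be computed from $q$. By Lemma 6 and (22),
$$
\eta^{-1}\bigl(\mathcal P(t,0)-\mathcal P(0,0)\bigr)\longrightarrow G(q_-+tg)-G(q_-).
$$
The factors $g^k$ in (26) cancel when we pass from $t$ to $u$. Thus $\Delta-G$ has a Lipschitz third derivative, and its derivatives of orders one to four are bounded by $Cb\lambda^{10}$, the fourth almost everywhere. This bound does not depend on $g$.

Define
$$
\Theta(u)=\frac{2\Delta'(u)}{\xi''(u)}=u-\Gamma(\xi'(u))+E(u).
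$$
The first three derivatives of $E=2(\Delta-G)'/\xi''$ are bounded by $Cb\lambda^8$. By (4), we may take this bound to be at most $1/2$.

By (24), $\Theta(q_\pm)=0$ and $\Theta'(q_\pm)\ge0$. So $\Theta'$ has integral zero, and it attains its minimum at an interior point $u_0$, where $\Theta'(u_0)\le0$ and $\Theta''(u_0)=0$. Since $\Theta'=1-R+E'$,
$$
R(u_0)\ge\tfrac12,\qquad|R'(u_0)|\le\tfrac12 .
$$
Corollary 8 gives $R''(u_0)\ge1$. Hence $\Theta'''=-R''+E'''\le-1/4$ almost everywhere near $u_0$. The function $\Theta'$ is then strictly concave near its own minimum, which is impossible. Therefore $q$ is continuous on $(L/\lambda,1)$.

Finally, suppose that $M_r=f$. A minimizing sequence of $r$-step trials would produce an optimal order parameter with at most $r+1$ values. Such a function cannot be both continuous and non-constant on an interval. This completes the proof of Theorem 1. ∎

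## 6. Ground states in the whole UNSAT phase

We now prove Theorem 2, without assuming (4). For a formula $\mathcal F$, let $\mathcal Z(\mathcal F)$ be the set of literals that are false in every ground state. Thus $|\mathcal Z|=NB_N$. If the theorem fails, then $|\mathcal Z|/2N$ converges in probability to a constant $z$ along a subsequence, to which we restrict.

Two properties of the Poisson ensemble will be used.

1. Adding a bounded number of random clauses changes its law by $o(1)$ in total variation.
2. Deleting all clauses that contain variable $1$ changes by $o(1)$ the law of any statistic invariant under relabelling. Indeed, deletion amounts to conditioning that variable to be absent. For an invariant statistic, this biases the law by the number of absent variables. That number, divided by its mean, tends to one in $L^1$.

Call a clause *critical* if its removal lowers the minimum energy. A new clause is critical exactly when all its literals belong to $\mathcal Z$. The expected number of critical clauses is therefore $(\alpha z^K+o(1))N$. Every clause violated by a ground state is critical, so $e_0>0$ implies $z>0$.

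### 6.1. Concentration makes the costs additive

If a new clause raises the minimum, all old ground states remain optimal, and $\mathcal Z$ can only shrink. Otherwise the set of ground states can only shrink, and $\mathcal Z$ can only grow. By property 1, the size of $\mathcal Z$ changes by $o(N)$ in probability. Since the old and new sets are nested, they differ by $o(N)$ literals.

Consequently, with high probability, a fixed number of random clauses raises the minimum by the number of them contained in the original $\mathcal Z$.

It follows that any fixed number $n$ of independent uniform literals has the following properties with high probability.

* **(a)** Some ground state makes true all those that lie outside $\mathcal Z$.
* **(b)** An assignment that makes true $d$ of those in $\mathcal Z$ has energy at least $\min\mathcal H+d$.

To see this, complete each literal to a clause with $K-1$ more random literals. Condition on all the extra literals lying in $\mathcal Z$. This event has probability tending to $z^{n(K-1)}>0$, and given $\mathcal F$ it is independent of the first $n$ literals. Now apply the preceding paragraph to each subcollection of the $n$ clauses.

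### 6.2. Additivity forces the replica symmetric energy

Let $\mathcal F^-$ be obtained by deleting the clauses that contain variable $1$. By property 2, it satisfies (a) and (b), with the same $z$. Call a deleted clause *active* if all its other literals belong to $\mathcal Z(\mathcal F^-)$. Let $W_\varsigma$ count the active clauses that $\sigma_1=\varsigma$ does not satisfy. In the limit, $W_\pm$ are independent Poisson variables of mean $\nu=\kappa z^{K-1}$.

By (a) and (b), with high probability the minimum energy with $\sigma_1=\varsigma$ exceeds that of $\mathcal F^-$ by $W_\varsigma$. The corresponding statement holds when only some of the deleted clauses are restored. Hence
$$
z=\mathbb P(W_+>W_-)=\tfrac12(1-P_0),\qquad P_0:=\mathbb P(W_+=W_-). \tag{27}
$$
The critical clauses containing variable $1$ are the active ones on a side where $W_\varsigma$ is minimal. Whatever the value of $\sigma_1$, its literal is false in at most $\min(W_+,W_-)$ critical clauses.

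A ground state that satisfies a critical clause lies one unit above the minimum of the formula without that clause. By (b), all but an expected $o(N)$ critical clauses have at most one true literal in any ground state. Thus a satisfied critical clause typically contains $K-1$ false literals, while a violated one contains $K$.

Count these false literals by clauses and then by variables. The degrees are uniformly integrable, so
$$
e_0\le\mathbb E\min(W_+,W_-)-(K-1)\alpha z^K. \tag{28}
$$

### 6.3. This energy is impossible

Let $\theta_1,\theta_2,\dots$ be independent copies of a variable $\theta\in[0,1]$ with $\mathbb P(\theta>0)\le1/2$. Let $S_\pm$ be independent sums, each of a Poisson$(\kappa)$ number of independent copies of $\min(\theta_1,\dots,\theta_{K-1})$. The replica symmetric bound at zero temperature ([6]; [8, Theorem 2.2] with one level whose parameter tends to zero) states that
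$$
e_0\ge\mathbb E\min(S_+,S_-)-(K-1)\alpha\,\mathbb E\min(\theta_1,\dots,\theta_K). \tag{29}
$$

We use fractional fields, as in [1]. Let $\theta$ equal $1$ with probability $z$, equal $\varepsilon$ with a small probability $a$, and vanish otherwise. This is allowed because $z<1/2$ by (27). At $\varepsilon=0$, the right sides of (28) and (29) agree.

Define $\nu'>0$ by $\nu+\nu'=\kappa(z+a)^{K-1}$. Then $S_\pm=W_\pm+\varepsilon W'_\pm$, where $W'_\pm$ are further independent Poisson variables of mean $\nu'$. The right derivative of the first term of (29) at $\varepsilon=0$ is
$$
2z\nu'+P_0\,\mathbb E\min(W'_+,W'_-)\ge2z\nu'+P_0(1-e^{-\nu'})^2 .
$$
By concavity, the derivative of the subtracted term satisfies
$$
(K-1)\alpha\bigl((z+a)^K-z^K\bigr)=2\int_\nu^{\nu+\nu'}(u/\kappa)^{1/(K-1)}du\le2z\nu'+\frac{z\,\nu'^2}{(K-1)\nu}.
$$
So (29) contradicts (28), for small $a$ and then small $\varepsilon$, provided that $(K-1)\nu P_0>z$. For $K\ge3$, by (27), it suffices to prove $P_0>1/(1+4\nu)$.

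We have
$$
P_0=\frac1\pi\int_0^\pi e^{-2\nu(1-\cos u)}du .
$$
For $0<\nu\le1/2$, Jensen's inequality gives $P_0\ge e^{-2\nu}>1/(1+4\nu)$. For $\nu\ge1/2$,
$$
P_0\ge\frac1{\pi\sqrt\nu}\int_0^2e^{-u^2}du>\frac1{4\sqrt\nu}\ge\frac1{1+4\nu}.
$$
This completes the proof of Theorem 2. ∎

## 7. Conclusions

Continuous replica symmetry breaking occurs in random $K$-SAT at every sufficiently large finite density, in the temperature range (4). In that range, the infimum over all depths in the Mézard–Parisi formula cannot be replaced by any fixed depth. The step that goes beyond a large-$\alpha$ approximation is (25): at an optimum, the jump of every multi-overlap is controlled by the jump of the two-replica overlap.

Theorem 1 does not reach zero temperature. Its lowest reduced temperature is of order $\alpha^{-1/18}$, because our bounds lose a factor $\lambda^2$ at each derivative. For the ground states, Theorem 2 excludes the deterministic backbone fraction of the replica symmetric theory at every $\alpha>\alpha_c$, for all $K\ge3$. It does not determine the number of steps. A proof of the zero-temperature transition from one step to infinitely many, predicted in [11], is not given here.

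## References

[1] R. Monasson and R. Zecchina, *Phys. Rev. E* **56** (1997) 1357.

[2] L. Leuzzi and G. Parisi, *J. Stat. Phys.* **103** (2001) 679.

[3] D. Panchenko, On the K-sat model with large number of clauses, *Random Struct. Algorithms* **52** (2018) 536.

[4] A. Crisanti, L. Leuzzi and G. Parisi, The 3-SAT problem with large number of clauses in the ∞-replica symmetry breaking scheme, *J. Phys. A* **35** (2002) 481.

[5] M. Mézard and G. Parisi, *Eur. Phys. J. B* **20** (2001) 217.

[6] S. Franz and M. Leone, *J. Stat. Phys.* **111** (2003) 535; D. Panchenko and M. Talagrand, *Probab. Theory Relat. Fields* **130** (2004) 319.

[7] D. Panchenko, The Mézard–Parisi formula, arXiv:2610.39545.

[8] D. Panchenko, The satisfiability threshold for random K-SAT and the zero-temperature Mézard–Parisi formula, arXiv:2611.35973.

[9] J. Ding, A. Sly and N. Sun, *Ann. Math.* **196** (2022) 1.

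[10] D. Achlioptas and F. Vorobyev, The random k-SAT threshold, arXiv:2612.21251.

[11] A. Montanari, G. Parisi and F. Ricci-Tersenghi, Instability of one-step replica-symmetry-broken phase in satisfiability problems, arXiv:cond-mat/0308147.

[12] A. Coja-Oghlan, N. Müller and J. B. Ravelomanana, Belief Propagation on the random k-SAT model, arXiv:2011.02303.

[13] Z. Bartha, N. Sun and Y. Zhang, Breaking of 1RSB in random regular MAX-NAE-SAT, *Proc. FOCS* (2019).

[14] A. Auffinger, W.-K. Chen and Q. Zeng, *Commun. Pure Appl. Math.* **73** (2020) 921.

[15] Y. Zhou, Existence of full replica symmetry breaking for the Sherrington–Kirkpatrick model at low temperature, preprint (2025). For pure $p$-spin models see also arXiv:2608.06523.

[16] P. Lopatto, Full replica symmetry breaking in the Sherrington–Kirkpatrick model, arXiv:2607.11756, version of October 6, 2026. For an external field see arXiv:2610.00127.

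[17] H.-B. Chen, FRSB in the SK spin glass: convergence to full-interval support at zero temperature, arXiv:2607.18032.

[18] R. Monasson, R. Zecchina, S. Kirkpatrick, B. Selman and L. Troyansky, *Nature* **400** (1999) 133.

[19] D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer (2013).

[20] F. Guerra and F. L. Toninelli, *J. Stat. Phys.* **115** (2004) 531.

[21] D. G. Aronson, Non-negative solutions of linear parabolic equations, *Ann. Scuola Norm. Sup. Pisa* **22** (1968) 607.
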